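# A Short Proof of the Recurrence for Meets of Join-Endomorphisms of Finite Distributive Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a finite distributive lattice and let $\mathcal E(L)$ be its lattice of join-endomorphisms. Quintero, Pinzón, Ramírez and Valencia characterized meets in $\mathcal E(L)$ by a recurrence, which takes $O(|L|)$ lattice operations to evaluate when lower covers are given. (1) We prove their theorem by comparing the meet with a single two-valued map. The proof uses no formula for the meet, no subtraction operator and no decomposition into join-irreducibles. (2) We prove directly that distributed knowledge is the meet of the agents' knowledge operators on the lattice of all events of a finite structure. (3) We show that their extension of this fact to sublattices of events needs a further hypothesis, and we determine it exactly.

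## 1. Introduction

Maps that preserve joins occur as modal operators, as dilations of images, and as descriptions of what agents know. The pointwise join of two such maps again preserves joins, but their pointwise meet need not. Computing their greatest lower bound therefore requires an argument.

### 1.1. The Meet of Join-Endomorphisms

The main theorem of Quintero, Pinzón, Ramírez and Valencia [1, Theorem 3.4] solves this problem for finite distributive lattices. It says that the meet is pointwise at the bottom and at join-irreducible elements, and that every other value is the join of two earlier values. Their linear bound follows.

The proof in [1] starts from a formula for the meet, imported from [2], and simplifies it using co-Heyting subtraction. It then shows by induction that a solution of the recurrence preserves joins. A shorter route goes through the classical representation of join-endomorphisms by their restrictions to the join-irreducibles. Both routes describe the meet on the whole lattice.

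No such description is needed. To show that a *greatest* lower bound is large at one point, it is enough to exhibit *some* lower bound that is large there, and a map with two values does this. The meet then satisfies the recurrence, and the recurrence has only one solution.

### 1.2. Distributed Knowledge

The application in [1] identifies the distributed knowledge of two agents with the meet of their knowledge operators. Its proof also invokes the formula from [2], and again the definition of a greatest lower bound suffices. The result is stated in [1] for every lattice of events closed under the operators. In that generality it fails, already on four states.

### 1.3. Main Results and Organization

Section 2 proves the elementary facts that we use. The results are the following.

1. Section 3 proves the main theorem of [1] in full, for every finite distributive lattice, together with its linear bound in the same cost model.
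2. Section 4.1 proves the characterization of distributed knowledge for the full lattice of events. It also gives the counterexample and the exact condition for sublattices.
3. Section 4.2 gives short proofs for the two decision problems of [1].

Section 5 compares the proof with earlier ones and credits its ingredients. The algorithms of [1] for non-distributive lattices are not considered here.

## 2. Notation, Definitions and Elementary Facts

Let $L$ be a finite lattice with order $\sqsubseteq$, join $\sqcup$, meet $\sqcap$, bottom $\bot$ and top $\top$. It is *distributive* if $a\sqcap(x\sqcup y)=(a\sqcap x)\sqcup(a\sqcap y)$ for all $a,x,y$. A *lower cover* of $a$ is a maximal element strictly below $a$. An element $p\neq\bot$ is *join-irreducible* if $p=x\sqcup y$ forces $p\in\{x,y\}$. The set of these elements is $\mathcal J(L)$.

A *join-endomorphism* is a map $f:L\to L$ with $f(\bot)=\bot$ and $f(x\sqcup y)=f(x)\sqcup f(y)$. Such a map is monotone, since $x\sqsubseteq y$ gives $f(y)=f(x)\sqcup f(y)$. The set $\mathcal E(L)$ of these maps is ordered pointwise.

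**Proposition 2.1.** *Let $L$ be a finite lattice.*

- **P.1** *Any $f,g\in\mathcal E(L)$ have a greatest lower bound $f\sqcap_{\mathcal E}g$ in $\mathcal E(L)$.*
- **P.2** *Every $a\notin\mathcal J(L)\cup\{\bot\}$ has two distinct lower covers. Any two distinct lower covers of an element have that element as their join.*

*Proof.* For P.1, take the pointwise join of all $k\in\mathcal E(L)$ below both $f$ and $g$. It lies below $f$ and $g$ and above every such $k$. It sends $\bot$ to $\bot$, and it preserves joins because $\bigsqcup_k k(x\sqcup y)=\bigsqcup_k k(x)\sqcup\bigsqcup_k k(y)$.

For P.2, write $a=x\sqcup y$ with $x,y\sqsubset a$, and choose lower covers $b\sqsupseteq x$ and $c\sqsupseteq y$ of $a$. Then $b\sqcup c=a$, so $b\ne c$. Next, any distinct lower covers $b,c$ of an element $a$ are incomparable. Hence $b\sqsubset b\sqcup c\sqsubseteq a$, which forces $b\sqcup c=a$. ∎

## 3. Computing the Meet of Join-Endomorphisms

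**Problem 3.1.** Given a finite distributive lattice $L$ and $f,g\in\mathcal E(L)$, compute $f\sqcap_{\mathcal E}g$.

We first find its values at the join-irreducibles. This is the only step that uses distributivity.

**Lemma 3.2.** *Let $L$ be a finite distributive lattice, let $f,g\in\mathcal E(L)$, and let $p\in\mathcal J(L)$. Then $(f\sqcap_{\mathcal E}g)(p)=f(p)\sqcap g(p)$.*

*Proof.* Define

$$
t(x)=\begin{cases} f(p)\sqcap g(p) & \text{if } p\sqsubseteq x,\\ \bot & \text{otherwise.}\end{cases}
$$

If $p\sqsubseteq x\sqcup y$, then $p=(p\sqcap x)\sqcup(p\sqcap y)$, so $p\sqsubseteq x$ or $p\sqsubseteq y$. The converse is clear, so $t(x\sqcup y)=t(x)\sqcup t(y)$. Also $t(\bot)=\bot$, and thus $t\in\mathcal E(L)$. Since $f$ and $g$ are monotone, $t$ lies below both, and hence below $f\sqcap_{\mathcal E}g$. Therefore

$$
f(p)\sqcap g(p)=t(p)\sqsubseteq (f\sqcap_{\mathcal E}g)(p)\sqsubseteq f(p)\sqcap g(p). \qquad ∎
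$$

**Theorem 3.3** ([1, Theorem 3.4]). *Let $L$ be a finite distributive lattice and let $f,g\in\mathcal E(L)$. A map $h:L\to L$ equals $f\sqcap_{\mathcal E}g$ if and only if it satisfies*

$$
h(a)=\begin{cases} f(a)\sqcap g(a) & \text{if } a\in\mathcal J(L) \text{ or } a=\bot,\\ h(b)\sqcup h(c) & \text{if } b,c \text{ are distinct lower covers of } a.\end{cases} \tag{1}
$$

*Proof.* The map $f\sqcap_{\mathcal E}g$ satisfies the first clause by Lemma 3.2 and because it preserves $\bot$. It satisfies the second because it preserves the join $a=b\sqcup c$ (P.2).

There is no other solution. If two solutions differ, take a minimal element $a$ at which they do. By P.2, one of the two clauses applies to $a$, and either clause gives the two solutions the same value there. ∎

As in [1], we count binary lattice operations and take the lower covers of each element as given.

**Corollary 3.4.** *Let $L$ be a distributive lattice with $n$ elements, given with its lists of lower covers, and let $f,g\in\mathcal E(L)$ be given as tables. Then $f\sqcap_{\mathcal E}g$ can be computed with $n-1$ binary lattice operations. If these and table accesses have unit cost, the time is $O(n)$.*

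*Proof.* Evaluate (1) recursively, storing each value once it is found. By P.2, an element is $\bot$, join-irreducible, or neither according as it has zero, one, or at least two lower covers. These cases cost no operation, one meet, and one join, respectively. Each element is evaluated once and makes at most two recursive calls. ∎

This completes the proof of the main theorem and its bound. The following remark is not needed for either. It shows that the argument for Lemma 3.2 applies at every point where the conclusion holds for all $f$ and $g$.

**Remark 3.5.** Let $L$ be any finite lattice and let $p\ne\bot$. The proof of Lemma 3.2 needs only that $p$ is *join-prime*, meaning that $p\sqsubseteq x\sqcup y$ implies $p\sqsubseteq x$ or $p\sqsubseteq y$.

Suppose instead that $p\sqsubseteq x\sqcup y$ with $p\not\sqsubseteq x$ and $p\not\sqsubseteq y$. Let $f(z)=\bot$ for $z\sqsubseteq x$ and $f(z)=\top$ otherwise, and define $g$ likewise from $y$. Both maps are in $\mathcal E(L)$. Their meet in $\mathcal E(L)$ takes the value $\bot$ at $x$ and at $y$, and hence at $p$. But $f(p)\sqcap g(p)=\top$.

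## 4. Distributed Knowledge

A *knowledge structure* consists of a finite set $\Omega$ of states and a relation $R_i\subseteq\Omega^2$ for each agent $i$. Write $R_i(\omega)=\{\sigma:(\omega,\sigma)\in R_i\}$. For an *event* $E\subseteq\Omega$, the knowledge of $i$ and the distributed knowledge of $i$ and $j$ are

$$
K_i(E)=\{\omega: R_i(\omega)\subseteq E\},\qquad D_{ij}(E)=\{\omega: R_i(\omega)\cap R_j(\omega)\subseteq E\}.
$$

Events are ordered by reverse inclusion. A join-endomorphism is then a map that preserves $\Omega$ and binary intersections, as $K_i$ and $D_{ij}$ do. The relation $G\sqsubseteq G'$ means that $G(E)\supseteq G'(E)$ for all $E$.

### 4.1. The Meet of Knowledge

**Theorem 4.1.** *In any knowledge structure, $D_{ij}=K_i\sqcap_{\mathcal E}K_j$ over the lattice $(\mathcal P(\Omega),\supseteq)$.*

*Proof.* Since $D_{ij}(E)\supseteq K_i(E)\cup K_j(E)$, the map $D_{ij}$ is a lower bound. Let $G$ be any join-endomorphism below $K_i$ and $K_j$, and let $\omega\in D_{ij}(E)$. Put $F=R_i(\omega)$ and $H=R_j(\omega)$, so that $F\cap H\subseteq E$. Then

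$$
\omega\in K_i(F)\cap K_j(H)\subseteq G(F)\cap G(H)=G(F\cap H)\subseteq G(E). \tag{2}
$$

Thus $G\sqsubseteq D_{ij}$. ∎

An *extended knowledge structure* also specifies a family $\mathcal S\subseteq\mathcal P(\Omega)$ that contains $\Omega$ and is closed under $\cup$, $\cap$ and every $K_i$. Write $\widetilde K_i$ for the restriction of $K_i$ to $\mathcal S$. Theorem 6.2 of [1] asserts that $K_m=D_{ij}$ implies $\widetilde K_m=\widetilde K_i\sqcap_{\mathcal E}\widetilde K_j$ over $(\mathcal S,\supseteq)$. Its proof treats $R_i(\omega)$ and $R_j(\omega)$ as members of $\mathcal S$. They need not be, and the assertion can fail.

**Example 4.2.** Let $\Omega=\{00,01,10,11\}$. Let $R_i$ be agreement in the first bit, $R_j$ agreement in the second bit, and $R_m$ equality. Then $K_m=D_{ij}$ is the identity. Take

$$
\mathcal S=\{\varnothing,\ \{00,11\},\ \{01,10\},\ \Omega\}.
$$

Both $K_i$ and $K_j$ fix $\Omega$ and send the other three members of $\mathcal S$ to $\varnothing$. So this is an extended knowledge structure, and $\widetilde K_i\sqcap_{\mathcal E}\widetilde K_j=\widetilde K_i\neq\widetilde K_m$.

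To state the missing hypothesis, let $A^+$ denote the smallest member of $\mathcal S$ that contains $A\subseteq\Omega$.

**Proposition 4.3.** *In an extended knowledge structure with $K_m=D_{ij}$, we have $\widetilde K_m=\widetilde K_i\sqcap_{\mathcal E}\widetilde K_j$ if and only if*

$$
R_i(\omega)^+\cap R_j(\omega)^+=\big(R_i(\omega)\cap R_j(\omega)\big)^+\quad\text{for every }\omega\in\Omega. \tag{3}
$$

*Proof.* For $E\in\mathcal S$, let $M(E)=\{\omega:R_i(\omega)^+\cap R_j(\omega)^+\subseteq E\}$. For $F\in\mathcal S$, we have $\omega\in K_i(F)$ exactly when $R_i(\omega)^+\subseteq F$, and likewise for $j$. Hence $M(E)$ is the union of the sets $K_i(F)\cap K_j(H)$ over all $F,H\in\mathcal S$ with $F\cap H\subseteq E$. This is a nonempty finite union of members of $\mathcal S$, so $M(E)\in\mathcal S$.

The map $M$ preserves $\Omega$ and intersections, and it lies below $\widetilde K_i$ and $\widetilde K_j$. Applying (2) to $\omega\in M(E)$, with $F=R_i(\omega)^+$ and $H=R_j(\omega)^+$, shows that it is their greatest lower bound.

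Finally, $M=\widetilde K_m$ says that, for each $\omega$, the two sides of (3) are contained in the same members of $\mathcal S$. Both sides belong to $\mathcal S$, so this means that they are equal. ∎

### 4.2. The Distributed Knowledge Problem

The decision problem of [1] asks whether $K_m=D_{ij}$. Let $\Omega=\{1,\dots,N\}$. We assume random access to arrays, with unit cost for operations on state numbers and cost $O(N)$ for operations on events.

**Proposition 4.4.** *Whether $K_m=D_{ij}$ can be decided*

1. *in time $O(N^2)$, if the three knowledge operators are given as arrays indexed by events;*
2. *in time $O(N)$, if the three relations are equivalences given as lists of blocks.*

*Proof.* Put $E_\sigma=\Omega\setminus\{\sigma\}$. Then $\omega\in K_i(E_\sigma)$ exactly when $(\omega,\sigma)\notin R_i$. So an operator determines its relation, and $K_m=D_{ij}$ is equivalent to $R_m=R_i\cap R_j$. This in turn is equivalent to the $N$ equations $K_m(E_\sigma)=K_i(E_\sigma)\cup K_j(E_\sigma)$, which proves the first bound.

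For the second, record the block numbers $r_i(\omega),r_j(\omega),r_m(\omega)$ of each state. The inclusion $R_m\subseteq R_i\cap R_j$ holds exactly when $r_i$ and $r_j$ are constant on each block of $R_m$, which one scan checks.

For the reverse inclusion, use one array $T$ and process each block $B$ of $R_i$ in two passes. First set $T[r_j(\omega)]:=r_m(\omega)$ for all $\omega\in B$. Then test $T[r_j(\omega)]=r_m(\omega)$ for all $\omega\in B$. The tests succeed exactly when states of $B$ with equal $r_j$ have equal $r_m$. Only entries just written are read, so $T$ never needs clearing, and the total time is $O(N)$. ∎

## 5. Concluding Remarks and Related Work

Theorem 3.3, Corollary 3.4, Theorem 4.1 and the first bound of Proposition 4.4 are results of [1]. We know of three earlier routes to the main theorem.

**The original proof.** The argument of [1] rests on the formula

$$
(f\sqcap_{\mathcal E}g)(c)=\sqcap\{f(a)\sqcup g(c\ominus a):a\sqsubseteq c\}
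$$

from [2], where $\ominus$ is co-Heyting subtraction. It also needs the values of $\ominus$ at join-irreducibles, a criterion for membership in $\mathcal E(L)$, and an induction verifying that criterion. Section 3 uses none of these.

**Raney transforms.** Santocanale [3, Lemma 10] gives a formula for the greatest join-continuous map below a monotone map on a completely distributive lattice. Applied to the pointwise meet of $f$ and $g$, it yields $f\sqcap_{\mathcal E}g$. It depends on Raney's characterization of complete distributivity.

**Restriction to join-irreducibles.** The shortest earlier route known to us is folklore. For finite distributive $L$, restriction is an isomorphism from $\mathcal E(L)$ to the lattice of monotone maps $\mathcal J(L)\to L$; see [4] and [1, Proposition 2.3]. Meets in the latter lattice are pointwise, so Lemma 3.2 follows, but the work is then inside the isomorphism.

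Written out, that route uses join-primeness to extend $p\mapsto f(p)\sqcap g(p)$ to a join-endomorphism of $L$. It then decomposes every element into join-irreducibles to show that this extension is the greatest lower bound. Our proof keeps join-primeness and drops both the extension and the decomposition. It never considers two join-irreducibles at once.

The decomposition is not hidden elsewhere in our argument. Indeed, P.1 and Lemma 3.2 hold, with the same proofs, in every complete distributive lattice, where the isomorphism can fail. For example, on $(\mathcal P(\mathbb N),\subseteq)$, the map sending finite sets to $\varnothing$ and infinite sets to $\mathbb N$ is a nonzero join-endomorphism that vanishes on every join-irreducible.

Two-valued join-endomorphisms are themselves standard; see, for example, [5, Section 1]. Maps of the same form as $t$, and the test for when they lie below a given map, appear in [1, Section 4], where they serve to represent join-endomorphisms. The simplification here consists in applying one of them directly to the meet. In the same way, the choice of $F$ and $H$ in (2) comes from [1], and we have only removed the appeal to [2].

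Distributed knowledge was described as an infimum of join-preserving maps earlier, by Guzmán et al. [6]. The phenomenon behind Example 4.2 is known in epistemic logic: distributed knowledge can exceed what follows from the expressible knowledge of the individual agents [7, 8]. Condition (3) is a lattice counterpart of the conditions studied there. The second bound of Proposition 4.4 removes the inverse-Ackermann factor from the bound in [1], but it uses only standard bookkeeping from partition refinement [9].
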